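# When Can a Compressive Sensing Receiver Beat 6 dB per Bit? A Sharp Threshold for Dynamic Range

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard model of a compressive sensing (CS) receiver acquires a $W$-sparse signal through $M$ orthogonal rows of equal norm that satisfy the restricted isometry property with constant $\delta$. All such receivers suffer essentially the same noise folding, and their dynamic range is usually estimated at 6 dB per quantizer bit. This paper asks how much dynamic range the best of them can have. For large subsampling factors (up to $M^{0.49}$), we show that the answer changes abruptly at $W=\sqrt{(\delta/2)M\ln M}$. Above this sparsity, no matrix and no decoder can improve on 6 dB per bit by more than an additive $O(\log M)$ dB. Below it, each bit is worth $6(M/W)e^{-W^2/(\delta M)}$ dB, up to a factor $M^{o(1)}$. The transition is already present at a fixed bit-depth, where the dynamic range in dB drops from a power of $M$ to $O(\log M)$.

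## 1 Introduction

A CS receiver gives up sensitivity in exchange for a slower, and therefore finer, analog-to-digital converter (ADC). Davenport, Laska, Treichler, and Baraniuk [1] quantified this exchange. For matrices that have the restricted isometry property (RIP) and orthogonal rows of equal norm, they bound the loss due to *noise folding* from both sides. For *dynamic range* they give a lower bound, which grows by the familiar 6 dB per bit.

It is natural to expect that 6 dB per bit is also an upper bound. The classical way to do better is to run several channels at staggered gains, as in stacked ADCs and multiple-exposure imaging [2, 3], and equal row norms appear to forbid this. Decoders that account for saturation do extend the range [4–7]. The sharpest such guarantee we know, due to Abdalla, Freeman, Ramos, and Taylor [7], lets random measurements overload the converter by a factor of nearly $M/W$. However, this adds only logarithmically many dB and leaves the value of a bit unchanged.

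In this paper we optimize over all matrices in the model of [1] and over all decoders. On the negative side, the 6 dB rule is a true limit when $W^2$ exceeds $(\delta/2)M\ln M$. On the positive side, it fails by a power of $M$ when $W^2$ is smaller than this by any constant factor. The reason is that a sparse signal sees only $W$ entries of each row. A row of full norm can therefore act as a deep attenuator, provided that its large entries miss the support of the signal. The RIP limits how often this can happen, and we find the exact constant in that limit.

Section 2 sets up the problem and states the main theorem. Section 3 proves the upper bounds, and Section 4 constructs receivers that meet them. Section 5 revisits the design example of [1], and Section 6 lists conclusions and open questions. The longer proofs are collected in the Appendix.

## 2 Receiver Model and Requirements

### 2.1 Measurements and quantization

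A signal is a vector $\alpha\in\mathbb R^B$ with at most $W$ nonzero entries. The receiver applies a real $M\times B$ matrix $R$ with rows $r_i$, and $\rho=B/M$ is the subsampling factor. Throughout, $\|\cdot\|$ is the Euclidean or spectral norm.

Fix $\delta\in(0,1)$. We call $R$ *standard* if $RR^T=\rho I$ and

$$
(1-\delta)\|\alpha\|^2\le\|R\alpha\|^2\le(1+\delta)\|\alpha\|^2\quad\text{for all $W$-sparse }\alpha. \tag{1}
$$

These are the hypotheses of [1, Theorem 4.3]. That theorem says that under white signal noise, oracle-assisted recovery lowers the SNR by a factor between $\rho/(1+\delta)$ and $\rho/(1-\delta)$.

The output of the receiver is $Q_b(R\alpha)$. Here $Q_b$ is the $b$-bit midrise quantizer, with thresholds $k\Delta$ for $|k|<2^{b-1}$ and saturation level $G=2^{b-1}\Delta$. We use two of its properties.

- **(Q1)** Two inputs of the same sign give the same output if both have magnitude below $\Delta$, or both have magnitude at least $G$.
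- **(Q2)** If $|y|<G-\Delta$ and $Q_b(y')=Q_b(y)$, then $|y'-y|\le\Delta$.

### 2.2 Dynamic range

Fix a target SNR $C>1$. An interval $[\beta_1,\beta_2]\subset(0,\infty)$ is *admissible* if some decoder, given only $Q_b(R\alpha)$, achieves

$$
\|\widehat\alpha-\alpha\|^2\le\|\alpha\|^2/C
$$

for every $W$-sparse $\alpha$ with $\beta_1\le\|\alpha\|\le\beta_2$. Let $D_b(R)$ be the supremum of $\log_2(\beta_2/\beta_1)$ over admissible intervals, or $0$ if there are none. The dynamic range is then $6.02\,D_b(R)$ dB. This is the notion of [1, Section 5], made uniform over signals and optimized over decoders.

By the triangle inequality, if two signals with norms in an admissible interval give the same output, then

$$
\frac{\|\alpha'\|}{\|\alpha\|}\le K:=\frac{\sqrt C+1}{\sqrt C-1}. \tag{2}
$$

We write

$$
D_b^\star=\sup_{R\text{ standard}}D_b(R),\qquad \theta^\star=\limsup_{b\to\infty}\frac{D_b^\star}{b}.
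$$

Thus $\theta^\star=1$ corresponds to 6 dB per bit.

### 2.3 The threshold

**Theorem 2.1.** *Fix $\delta$ and $C$, and put $b_C=9+\frac12\log_2C$. Let $M\to\infty$ with $\rho\to\infty$, $\rho\le M^{0.49}$, and*

$$
\frac{W^2}{\delta M\ln M}\to\kappa\in[0,\infty].
$$

*(i) If $\kappa>1/2$, then every standard $R$ satisfies, for all $b$,*

$$
D_b(R)\le b+\tfrac32\log_2M+O(1).
$$

*(ii) If $\kappa<1/2$, then for all $b>b_C$,*

$$
D_b^\star\ge\frac MW\,M^{-\kappa-o(1)}\,(b-b_C).
$$

*(iii) If $\kappa<1/2$, then $\theta^\star=(M/W)\,M^{-\kappa+o(1)}$.*

*The error terms do not depend on $b$.*

For example, at $\kappa=1/4$ each bit is worth $M^{1/4+o(1)}$ dB. Doubling $W$ reduces this to at most 6 dB. With a 20 dB target ($C=100$), a 13-bit quantizer is enough for (ii) to apply.

The coefficient of $b$ in (i) is optimal. If every $2W$ columns of $R$ are independent, then any $W$-sparse vector consistent with unsaturated measurements has error $O_R(\Delta)$, and so $D_b(R)\ge b-O_R(1)$.

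## 3 Limits on the Dynamic Range of a CS Receiver

### 3.1 Arbitrary matrices

All of our upper bounds use a signal that is not nearly orthogonal to any row. Bang's lemma [8] supplies one.

**Lemma 3.1 (Bang).** *For any vectors $a_1,\dots,a_n$ there are signs $\varepsilon_i$ such that $v=\sum_i\varepsilon_ia_i$ satisfies $|\langle a_i,v\rangle|\ge\|a_i\|^2$ for all $i$. Consequently, some unit vector $z$ satisfies $|\langle a_i,z\rangle|\ge\|a_i\|/n$ for all $i$.*

*Proof.* Choose the signs to maximize $\|v\|$. Expanding $\|v-2\varepsilon_ia_i\|^2\le\|v\|^2$ gives $\varepsilon_i\langle a_i,v\rangle\ge\|a_i\|^2$. For the second claim, apply the first to the normalized nonzero $a_i$ and use $\|v\|\le n$. ∎

We first give a benchmark that places no restriction on the front end.

**Theorem 3.1.** *Every $M\times B$ matrix satisfies*

$$
D_b(R)\le\frac MW\,b+\Big(\frac MW+1\Big)\log_2\big(2K(M+1)\big).
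$$

In words, no linear front end gains more than $6.02\,M/W$ dB per bit. The proof is in the Appendix.

### 3.2 Impact of the RIP on row density

Fix $\tau\in(0,1)$. Call an entry of $R$ *strong* if its square is at least $\tau/M$. A set of columns *covers* a row if it contains a strong entry of that row. Put

$$
p_\tau=\Big(1-\tau-\frac2\rho\Big)\frac{W-1}{\delta M}.
$$

**Lemma 3.2.** *Suppose that $R$ is standard and $p_\tau>0$. For every $n$, some set of at most $n$ columns leaves at most $Me^{-np_\tau}$ rows uncovered.*

*Proof.* Let $H=(1+\delta)I-R^TR$ and $w_j=H_{jj}$. By (1), $z^THz\ge0$ for all $W$-sparse $z$. In particular $w_j\ge0$. Also

$$
\sum_jw_j=(1+\delta)B-M\rho=\delta B.
$$

Fix a row $r$. Let $\Omega$ be the set of positions of its strong entries, and let $v$ be its restriction to $\Omega$. Then $\|v\|^2\ge(1-\tau)\rho$ and $\|Rv\|^2\ge\langle r,v\rangle^2=\|v\|^4$. Hence

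$$
-v^THv\ge\big((1-\tau)\rho-2\big)\|v\|^2. \tag{3}
$$

For $t>0$, draw $j_1,\dots,j_W$ independently from $\Omega$ with probabilities $\pi_j$ proportional to $w_j+t$. The vector $z=\sum_k(v_{j_k}/\pi_{j_k})e_{j_k}$ is $W$-sparse, and each summand has mean $v$. Therefore

$$
0\le\mathbb E\,z^THz=W\sum_{j\in\Omega}\frac{w_jv_j^2}{\pi_j}+W(W-1)\,v^THv .
$$

The sum on the right is at most $\|v\|^2\sum_{j\in\Omega}(w_j+t)$. Letting $t\to0$ and using (3), we obtain

$$
\sum_{j\in\Omega}w_j\ge(W-1)\big((1-\tau)\rho-2\big)=p_\tau\,\delta B.
$$

Thus a column drawn with probabilities $w_j/(\delta B)$ covers any given row with probability at least $p_\tau$. After $n$ independent draws, the expected number of uncovered rows is at most $Me^{-np_\tau}$. ∎

It is known that RIP matrices cannot be very sparse, and testing a matrix against part of one of its own rows is a familiar step in such proofs [9–11]. The sampling of $z$ is Maurey's empirical method. The weights $w_j$ are what allow us to treat every row at once, with unequal column norms, and with a constant that Section 4 shows to be sharp.

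### 3.3 The 6 dB rule above the threshold

**Theorem 3.2.** *Suppose that $R$ is standard and $(W-1)p_\tau\ge\ln(eW/\delta)$. Then*

$$
D_b(R)\le b+\log_2\big(K^2M^{3/2}/\tau\big).
$$

*Proof.* Apply Lemma 3.2 with $n=\lceil\ln(W/\delta)/p_\tau\rceil$. At most $\delta M/W\le1/p_\tau$ rows remain uncovered. Every row has a strong entry, so we can cover these with one further column each. We obtain a set $\Lambda$ that covers all rows, with

$$
|\Lambda|\le1+\frac{\ln(eW/\delta)}{p_\tau}\le W.
$$

Let $R_\Lambda$ be the corresponding column submatrix. Lemma 3.1, applied to its rows, gives a signal $\alpha=R_\Lambda^T\varepsilon$ supported on $\Lambda$ whose measurements $y=R\alpha$ satisfy

$$
\min_i|y_i|\ge\tau/M,\qquad \max_i|y_i|\le\|R_\Lambda R_\Lambda^T\varepsilon\|\le2\sqrt M.
$$

By (Q1), $Q_b(\beta y)$ is constant for $0<\beta<\Delta/(2\sqrt M)$, and also for $\beta\ge GM/\tau$. By (2), admissible scalings span a ratio of at most $K$ in each of these two regions. The region between them spans a ratio of $2^bM^{3/2}/\tau$. ∎

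The proof uses the multiples of a single signal. The bound therefore also holds for the worst-case signal under the signal-by-signal definition in [1], even if the decoder is told the direction of $\alpha$.

*Proof of Theorem 2.1(i).* If $\kappa$ is finite, choose $\tau$ with $(1-\tau)\kappa>1/2$. Then $(W-1)p_\tau=((1-\tau)\kappa+o(1))\ln M$, whereas $\ln(eW/\delta)=(\frac12+o(1))\ln M$. If $\kappa=\infty$, take $\tau=1/2$ and note that $\ln(eW/\delta)=O(\ln M)$. In either case Theorem 3.2 applies for large $M$. ∎

### 3.4 The value of a bit below the threshold

When some rows cannot be covered, only those rows can raise the value of a bit.

**Theorem 3.3.** *If $p_\tau>0$, then $\theta^\star\le1+(M/W)\,e^{-Wp_\tau}$.*

The proof, given in the Appendix, shows that about $W$ rows must be in range at every input level. It is a quantized version of the observation in [6, Theorem 2.1] that recovery from clipped measurements requires the unsaturated rows to span the signal space.

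Letting $\tau\to0$ gives the upper bound in Theorem 2.1(iii) for $0<\kappa<1/2$. Theorem 3.1 gives it for $\kappa=0$.

## 4 Extending the Dynamic Range Through Leakage

### 4.1 A sparse front end with controlled leakage

Assume $\rho\ge4$. Let $S$ be an $M\times B$ matrix whose nonzero rows are orthogonal and have norm $\sqrt\rho$. Suppose also that $\|S\alpha\|\le\|\alpha\|$ for all $W$-sparse $\alpha$. Let the rows of $F$ be $\sqrt\rho$ times a uniformly random orthonormal system of $M$ vectors in $\ker S$. Given gains $\gamma_i\in[0,1]$, define

$$
r_i=\sqrt{1-\gamma_i^2}\;s_i+\gamma_if_i. \tag{4}
$$

These rows are orthogonal. They all have norm $\sqrt\rho$ provided that $\gamma_i=1$ whenever $s_i=0$. If $s_i$ vanishes on the support of a signal, then row $i$ sees that signal only through the leakage term $\gamma_if_i$.

Call a set of rows a *$u$-stage* if, for every set of $W$ columns, at least $u$ of these rows of $S$ vanish on those columns. Write $h=W\ln(eB/W)$.

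**Theorem 4.1.** *Suppose that $S$ has $L$ disjoint $u$-stages, numbered $0,\dots,L-1$, where $u\ge16W$. Let*

$$
b>b_0:=8+\tfrac12\log_2C+120\,h/u,
$$

*and set $\gamma_i=2^{-\ell(b-b_0)}$ on stage $\ell$. Then, with probability at least $0.99$,*

$$
D_b(R)\ge L(b-b_0).
$$

*This range is attained by returning any $W$-sparse vector consistent with the output.*

Thus each stage contributes the range of one converter, less a fixed overhead. The decoder needs to know neither the support nor which stage is in range. The proof is in the Appendix.

Taking $S=0$ recovers ordinary gain staggering [2, 3], with rows of unequal norm. There are then $\lfloor M/(16W)\rfloor$ stages, so the coefficient of $b$ in Theorem 3.1 has the right order. In particular, normalizing the rows, which is harmless in the noise analysis of [1], costs a factor of order $M/W$ in dB per bit above the threshold.

### 4.2 A sparse pattern that reaches the threshold

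It remains to find an $S$ whose rows are as sparse as Lemma 3.2 permits. Write $\lambda=\ln M$.

**Lemma 4.1.** *In the setting of Theorem 2.1, suppose that $W\ge\lambda^8$, and fix $\xi>0$ with $(1+\xi)\kappa<1/2$. Let $m=\lfloor M/\lambda^6\rfloor$ and $u=\lceil120h\rceil$. For large $M$ there is an $m\times B$ matrix $S$ such that*

*(a) $SS^T=\rho I$;*

*(b) $\|S\alpha\|^2\le\big(\frac{\delta}{1+\xi}+o(1)\big)\|\alpha\|^2$ for all $W$-sparse $\alpha$;*

*(c) $S$ has at least $(M/W)\,M^{-(1+\xi)\kappa-o(1)}$ disjoint $u$-stages.*

We obtain exact orthogonality by substituting rows of Hadamard matrices into an incidence pattern, as in the Steiner frames of Fickus, Mixon, and Tremain [12]. Our pattern is random, which gives (c). Most of the proof, in the Appendix, is devoted to establishing (b) without losing a constant factor.

*Proof of Theorem 2.1(ii).* We may replace $W$ by $\max\{W,\lceil\lambda^8\rceil\}$. This strengthens every requirement, preserves $\kappa$, and changes $M/W$ by a factor $M^{o(1)}$.

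Take $S$ from Lemma 4.1 and append $M-m$ zero rows. Use the zero rows as stage $0$, followed by the stages in (c), and set $\gamma_i=0$ on any remaining rows. Then (4) gives $RR^T=\rho I$. Since $u\ge120h$, Theorem 4.1 applies with $b_0\le b_C$.

To check the RIP, let $F'$ be the first $m$ rows of $F$ and $F''$ the rest. We have $h=o(m)$, $m=o(M)$, and $\rho\to\infty$. By Lemma A.2, with probability tending to one,

$$
\|F'\alpha\|=o(1),\qquad\|F''\alpha\|=1+o(1)
$$

uniformly over $W$-sparse unit vectors $\alpha$. Moreover,

$$
\|F''\alpha\|^2\le\|R\alpha\|^2\le\|F''\alpha\|^2+\big(\|S\alpha\|+\|F'\alpha\|\big)^2 .
$$

Hence $1-o(1)\le\|R\alpha\|^2\le1+\delta/(1+\xi)+o(1)$, and $R$ is standard for large $M$. Since $\xi$ can be arbitrarily small, (ii) follows. So does the lower bound in (iii). ∎

### 4.3 Impact of noise

All but $o(M)$ rows of this receiver form an ordinary dense CS front end, which handles the weakest signals. Because the lower RIP bound is $1-o(1)$, the unquantized noise folding factor of [1] is at most $(1+o(1))\rho$. Asymptotically, the additional range costs nothing in this noise figure.

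Noise can also be present together with quantization. Suppose that each measurement is perturbed by at most $\nu\Delta$ before it is quantized. Theorem 4.1 then holds with $b_0$ increased by $\log_2(1+2\nu)$, as we note at the end of its proof.

## 5 Applying the Bounds to a Wideband Receiver

The example in [1, Section 7] monitors 500 MHz, of which 200 kHz is occupied, with $\rho=160$. A 1 ms window gives $B=10^6$, $W=400$, and $M=6250$. With $\tau=1/2$,

$$
(W-1)p_\tau>12.4/\delta\qquad\text{and}\qquad\ln(eW/\delta)<7+\ln(1/\delta).
$$

Theorem 3.2 therefore applies for every $\delta$, and longer windows only widen the margin. For these specifications, no standard matrix and no decoder can improve on the slope of 6 dB per bit used in [1]. The additive term in our bound is about 20 bits, so it settles the slope but says little about the offset.

The construction of Section 4 is asymptotic, and we do not claim a gain at any particular practical size. It also relies on the ideal linear front end of the model: unintended crosstalk must stay below the smallest gain $\gamma_i$ in use.

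## 6 Conclusions and Open Questions

Our findings for receivers with the RIP and orthogonal rows of equal norm are as follows.

- Above $W=\sqrt{(\delta/2)M\ln M}$, the rule of 6 dB per bit is optimal over all matrices and decoders.
- Below this sparsity, a bit is worth $6(M/W)e^{-W^2/(\delta M)}$ dB, up to a factor $M^{o(1)}$.
- When $W^2=o(M\ln M)$, these receivers come within a factor $M^{o(1)}$ of the dynamic range in dB of the best linear front end of any kind, already at a fixed bit-depth.
- Receivers with the same noise folding can have exponentially different dynamic ranges.

Three questions remain. First, for $0<\kappa<1/2$ our bounds match only as $b\to\infty$. At fixed $b$ we know only that $D_b^\star$ lies between $M^{1/2-\kappa-o(1)}$ and $M^{1/2+o(1)}$. Second, the constant $\delta/2$ may change when $\rho$ is bounded or exceeds $\sqrt M$. Third, we have not given an efficient decoder for the receiver of Section 4.

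## Appendix

### Proof of Theorem 3.1

We use a volume argument in the style of the ellipsoid method. Fix $W$ columns, and let $a_i\in\mathbb R^W$ be the restrictions of the rows to them. Let $[\beta_1,\beta_2]$ be admissible, put $k=2K$, and start with $T=(\beta_2/k)I$.

As long as some $i$ satisfies

$$
\Delta/(2k)<\|T^Ta_i\|\le(M+1)G,
$$

multiply $T$ on the right by the symmetric matrix that shrinks $T^Ta_i$ to length $\Delta/(2k)$ and fixes its orthogonal complement. No norm $\|T^Ta_j\|$ ever increases, so there are at most $M$ steps. Each step divides $\det T$ by at most $k(M+1)2^b$. At the end,

$$
\frac{\beta_2}{k}\ge\|T\|\ge(\det T)^{1/W}\ge\frac{\beta_2}{k}\big(k(M+1)2^b\big)^{-M/W}.
$$

Apply Lemma 3.1 to the vectors $T^Ta_i$ together with a top right singular vector of $T$. For the resulting unit vector $z$, the signal $\alpha=Tz$ satisfies $\|T\|/(M+1)\le\|\alpha\|\le\beta_2/k$. Each $|\langle a_i,\alpha\rangle|$ is either at most $\Delta/(2k)$ or greater than $G$.

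By (Q1), $\alpha$ and $k\alpha$ give the same output. Since $k>K$, (2) forces $\|\alpha\|<\beta_1$. Combining this with the lower bound on $\|T\|$ proves the theorem. ∎

### Proof of Theorem 3.3

Let $R$ be standard. By Lemma 3.2 there is a set of exactly $W$ columns that leaves $U\le Me^{-Wp_\tau}$ rows uncovered. Let $a_i\in\mathbb R^W$ be the restricted rows. Put $k=3K$ and $\Gamma=2k^{3M+3}$, and call row $i$ *active at $\beta$* if

$$
\Delta/\Gamma\le\beta\|a_i\|\le\Gamma G.
$$

Let $[\beta_1,\beta_2]$ be admissible. We claim that at least $W$ rows are active at every $\beta\in[\beta_1,\beta_2/\Gamma]$.

Suppose not. Take a unit vector $z$ with $|\langle a_i,z\rangle|\ge\|a_i\|/M$ for all $i$. Take a unit vector $v$ orthogonal to the active rows, with $\langle v,z\rangle\ge0$. For $1\le t\le\Gamma/2$, the signal $\alpha(t)=\beta(z+tv)$ has norm in $[\beta t,2\beta t]\subset[\beta_1,\beta_2]$.

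For each nonzero $a_i$, write

$$
\langle a_i,\alpha(t)\rangle=\beta\langle a_i,z\rangle(1-c_it).
$$

One of the $M+1$ intervals $[k^{3j},k^{3j+3})$, $0\le j\le M$, contains none of the roots $1/c_i$. Let $t'=k^{3j+1}$ and $t''=k^{3j+2}$. Each factor $1-c_it$ has the same sign at $t'$ and $t''$, and has magnitude at least $1/2$ at both. Now compare the measurements of $\alpha(t')$ and $\alpha(t'')$.

- If row $i$ is active, they are equal.
- If $\beta\|a_i\|>\Gamma G$, they have the same sign and magnitude at least $\Gamma G/(2M)\ge G$.
- If $\beta\|a_i\|<\Delta/\Gamma$, they have the same sign, or are both zero, and have magnitude below $\Delta$.

The two outputs therefore agree, while the ratio of the norms is at least $k/2>K$. This contradicts (2) and proves the claim.

In what follows, $O(1)$ is independent of $b$ and $R$. Each row is active for $\log_2\beta$ in an interval of length at most $b+O(1)$. Covered rows have $\sqrt{\tau/M}\le\|a_i\|\le\sqrt2$, so all of their intervals lie in one common interval of length $b+O(1)$. Outside it, the $W$ active rows must be uncovered. Integrating over $\log_2\beta$ gives

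$$
W\big(\log_2(\beta_2/\beta_1)-b-O(1)\big)\le U\big(b+O(1)\big).
$$

Dividing by $Wb$ and letting $b\to\infty$ completes the proof. ∎

### Two lemmas on the leakage matrix

We use the following bound of Dasgupta and Gupta [13, Lemma 2.2]. Let $kX/N$ be the squared length of the projection of a uniformly random unit vector in $\mathbb R^N$ onto a fixed subspace of dimension $k<N$. Then

$$
\mathbb P(X\le t)\ \ (t<1)\quad\text{and}\quad\mathbb P(X\ge t)\ \ (t>1)\quad\text{are at most }(te^{1-t})^{k/2}. \tag{5}
$$

Let $P$ be the orthogonal projection onto $\ker S$, and let $N=\dim\ker S\ge B-M\ge3B/4$. For a fixed vector $z$ and a fixed $k$-dimensional subspace $Y\subset\mathbb R^M$, rotation invariance gives

$$
\|P_YFz\|^2\overset{d}{=}\frac BN\,\|Pz\|^2\,\frac kM\,X. \tag{6}
$$

If $z$ is a $2W$-sparse unit vector, then $\|Sz\|^2\le2$, and so

$$
1\ge\|Pz\|^2=1-\|Sz\|^2/\rho\ge1-2/\rho\ge1/2. \tag{7}
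$$

We combine these facts with covering arguments as in [14]. There are at most $e^h$ sets of $W$ columns, and at most $B\le e^h$ disjoint stages. The unit sphere of $\mathbb R^n$ has an $\epsilon$-net of at most $(1+2/\epsilon)^n$ points.

**Lemma A.1.** *In the setting of Theorem 4.1, put $\chi=e^{41h/u}$. For each stage and each set $\Lambda$ of $W$ columns, fix a set $I$ of $u$ rows of that stage with $S_{I,\Lambda}=0$. With probability at least $0.99$, the following hold for all stages, all sets $\Lambda,\Lambda'$ of $W$ columns, all $z$ supported on $\Lambda\cup\Lambda'$, and all $J\subset I$ with $|J|\ge3u/4$:*

$$
\|F_Iz\|\le2\chi\sqrt{u/M}\,\|z\|, \tag{8}
$$

$$
\operatorname{dist}\big(F_Jz,\ \operatorname{range}S_{J,\Lambda'}\big)\ge\frac1{16\chi}\sqrt{u/M}\,\|z\|. \tag{9}
$$

*Here the subscripts $I$ and $J$ select rows.*

*Proof.* There are at most $e^{3h}$ choices of a stage, $\Lambda$, and $\Lambda'$. For a fixed unit vector $z$, (5)–(7) give

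$$
\mathbb P\big(\|F_Iz\|>1.8\chi\sqrt{u/M}\big)\le\mathbb P(X\ge2\chi^2)\le\chi^{-u}=e^{-41h},
$$

where we used $2\chi^2e^{1-2\chi^2}\le\chi^{-2}$. A $0.1$-net has at most $21^{2W}\le e^{7h}$ points, and the bound on the net implies (8). Thus (8) fails with probability at most $e^{-31h}$.

For (9), let $Y$ be the orthogonal complement of $\operatorname{range}S_{J,\Lambda'}$ in $\mathbb R^J$. Its dimension is $k\ge3u/4-W\ge2u/3$, so the right side of (6) is at least $uX/(3M)$. Hence

$$
\mathbb P\Big(\|P_YFz\|\le\frac{1.1}{16\chi}\sqrt{u/M}\Big)\le\mathbb P\Big(X\le\frac{3.63}{256\chi^2}\Big)\le(5\chi)^{-2u/3}.
$$

Given (8), it suffices to exclude this event on a net of radius $1/(320\chi^2)$. Such a net needs at most $(641\chi^2)^{2W}\le e^{13h}\chi^{u/4}$ points. Including the $2^u$ choices of $J$, the failure probability is at most

$$
e^{16h}\,\chi^{-5u/12}\,\big(2\cdot5^{-2/3}\big)^u\le0.7^{u}\le0.7^{16}.
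$$

The two failure probabilities sum to less than $0.01$. ∎

**Lemma A.2.** *Let $I$ be a fixed set of $k$ rows. If $h=o(k)$ and $\rho\to\infty$, then with probability tending to one, $\|F_I\alpha\|^2=(1+o(1))k/M$ uniformly over $W$-sparse unit vectors $\alpha$.*

*Proof.* In (6), the factor $(B/N)\|P\alpha\|^2$ tends to $1$ uniformly. Fix a small $\eta>0$. By (5), $\mathbb P(|X-1|>\eta)\le2e^{-c_\eta k}$ for some $c_\eta>0$. Together, $\eta$-nets for all supports contain at most $e^h(1+2/\eta)^W=e^{o(k)}$ points. A union bound and the passage from the nets to the spheres give the estimate with a factor $1+O(\eta)$. Since $\eta$ is arbitrary, the lemma follows. ∎

### Proof of Theorem 4.1

Assume (8) and (9), and put $\beta_0=16\chi\Delta\sqrt{CM}$. Consider a stage with gain $\gamma$, and a signal $\alpha$ supported on $\Lambda$ with

$$
\beta_0\le\gamma\|\alpha\|\le2^{b-b_0}\beta_0. \tag{10}
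$$

Since $\log_2\chi^2\le120h/u$, the upper bound implies $2\chi\gamma\|\alpha\|/\sqrt M\le G/4$.

Let $I$ be the set fixed in Lemma A.1 for this stage and this $\Lambda$. Then $R_I\alpha=\gamma F_I\alpha$, so (8) gives $\|R_I\alpha\|\le\sqrt u\,G/4$. It follows that

$$
J=\{i\in I:|\langle r_i,\alpha\rangle|<G/2\}
$$

has at least $3u/4$ elements.

Let $\alpha'$ be any $W$-sparse vector with the same output, supported on $\Lambda'$. By (Q2), every entry of

$$
R_J(\alpha'-\alpha)=\sqrt{1-\gamma^2}\,S_J\alpha'+\gamma F_J(\alpha'-\alpha)
$$

has magnitude at most $\Delta$. The first term on the right need not be small, but it lies in the range of $S_{J,\Lambda'}$. Therefore (9) gives

$$
\frac{\gamma}{16\chi}\sqrt{u/M}\,\|\alpha'-\alpha\|\le\Delta\sqrt u .
$$

By the lower bound in (10),

$$
\|\alpha'-\alpha\|\le\frac{\beta_0}{\gamma\sqrt C}\le\frac{\|\alpha\|}{\sqrt C}.
$$

As the stage varies, the ranges (10) cover the interval $[\beta_0,2^{L(b-b_0)}\beta_0]$, which is therefore admissible. ∎

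For the noisy version in Section 4.3, the decoder returns any $W$-sparse vector that is consistent with the output under some allowed perturbation. Multiply $\beta_0$ by $1+2\nu$ and increase $b_0$ by $\log_2(1+2\nu)$. Then $b>b_0$ ensures $G/2+\nu\Delta\le G-\Delta$, so the entries of $R_J(\alpha'-\alpha)$ have magnitude at most $(1+2\nu)\Delta$. The rest of the proof is unchanged.

### Proof of Lemma 4.1

**The pattern.** Put $p=(1+\xi)W/(\delta M)$, and let $d$ be the power of two in $[2mp,4mp)$. Form $n=\lfloor B/d\rfloor$ disjoint groups of $d$ columns. Join each of the $m$ rows to each group independently with probability $p$. For large $M$ this bipartite graph has at most $M^2$ vertices, and

$$
Wp=((1+\xi)\kappa+o(1))\lambda\le\lambda/2,\qquad d=\Theta(W/\lambda^6),
$$

$$
mp=\Omega(\lambda^2),\qquad np=\Theta(\rho\lambda^6),\qquad np^2=o(1).
$$

The last estimate uses $\rho\le M^{0.49}$. With probability tending to one, the graph has the following four properties.

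1. *Every group has degree at most $d$, and every row has degree $(1+O(1/\lambda))np$.* This follows from Chernoff's bound.

2. *Any two rows have at most $\lambda$ common neighbors.* The failure probability is at most $m^2(np^2)^{\lambda}=o(1)$.

3. *Every nonempty set of $v\le2W$ vertices spans fewer than $4\lambda v$ edges.* The expected number of edges is at most $pv^2/4\le\lambda v/4$. A given set therefore fails with probability at most $(e/16)^{4\lambda v}\le M^{-7v}$, and there are at most $M^{2v}$ sets of size $v$.

4. *Let $q=(1-p)^W$, and fix in advance as many disjoint blocks of $\lceil2u/q\rceil$ rows as possible. For every set of $W$ columns, each block has at least $u$ rows joined to none of the groups meeting those columns.* This count is binomial with mean at least $2u$. It falls below $u$ with probability at most $e^{-u/4}\le e^{-30h}$, and there are at most $e^{2h}$ cases.

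Fix a graph with these properties.

**The matrix.** For each group, give its neighbors distinct rows of a $d\times d$ Hadamard matrix, placed in the columns of that group. Set all other entries to zero. The resulting matrix $A\in\{0,\pm1\}^{m\times B}$ has orthogonal rows, each with $(1+o(1))pB$ nonzero entries. Let $S$ be $A$ with its rows scaled to norm $\sqrt\rho$. This gives (a).

Part (c) follows from property 4, because $q=M^{-(1+\xi)\kappa+o(1)}$, $u=O(W\lambda)$, and $mq/u\to\infty$.

The squared scaling factors are $(1+o(1))/(pM)$, and $W/(pM)=\delta/(1+\xi)$. To prove (b), it is therefore enough to show that for every set $\Lambda$ of $W$ columns,

$$
\|A_\Lambda\|^2\le(1+o(1))W. \tag{11}
$$

Call a row *heavy* if it has more than $W/\lambda^2$ nonzero entries in $\Lambda$, and *light* otherwise.

**Heavy rows.** By property 2, the supports of two rows share at most $\lambda d=O(W/\lambda^5)$ columns. If there were $k=\lceil2\lambda^2\rceil$ heavy rows, the union of their supports would contain at least

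$$
2W-k^2\lambda d/2=2W-O(W/\lambda)>W
$$

columns of $\Lambda$, which is impossible. So there are fewer than $k$. By Gershgorin's theorem applied to their Gram matrix, the heavy rows of $A_\Lambda$ form a matrix of squared norm at most $W+k\lambda d=(1+o(1))W$.

**Light rows.** We use the standard device of orienting a sparse graph. Let $\mathcal G$ be the set of groups meeting $\Lambda$, so that $|\mathcal G|\le W$. We assign each edge incident to $\mathcal G$ to one of its endpoints so that no vertex receives more than $8\lambda$ edges.

A row with at most $8\lambda$ neighbors in $\mathcal G$ takes all of its own edges. Fewer than $W$ rows remain, since $W$ of them together with $\mathcal G$ would violate property 3. The remaining graph thus has at most $2W$ vertices. By property 3, each of its nonempty subgraphs has a vertex of degree below $8\lambda$. Remove such vertices one at a time, giving each the edges it has at the time of removal.

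Write the light rows of $A_\Lambda$ as $A_1+A_2$, where $A_1$ holds the entries from edges assigned to rows and $A_2$ those from edges assigned to groups. Let $x_g$ be the part of a vector $x$ in group $g$. Each row of $A_1$ involves at most $8\lambda$ groups, so by the Cauchy–Schwarz inequality and the orthogonality of Hadamard rows,

$$
\|A_1x\|^2\le8\lambda\sum_{g\in\mathcal G}\|Ax_g\|^2\le8\lambda d\,\|x\|^2=o(W)\|x\|^2 .
$$

The matrix $A_2$ has at most $8\lambda$ nonzero entries in each column and at most $W/\lambda^2$ in each row, all of magnitude one. Hence $\|A_2\|^2\le8W/\lambda=o(W)$.

The light rows therefore contribute $o(W)$ to $\|A_\Lambda\|^2$. Together with the bound for the heavy rows, this proves (11). ∎
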